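# A short proof of Coja-Oghlan's adaptive partitioning theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan proved that, under four deterministic conditions, a latent partition of a graph $G$ into $k$ classes can be recovered exactly on a large 'core' of $G$, in polynomial time and from the input $(G,k)$. The graph may have bounded average degree, some of its parts may be almost complete, and the classes may have very different sizes. We give a short, self-contained proof of this theorem in its full generality. There are three simplifications. Exceptional vertices are removed by counting similar columns of the adjacency matrix, so the sparse and dense parts never have to be identified. A single packing test handles all unknown parameters. Finally, the local improvement rule is chosen so that the analysis only has to track the number of misplaced vertices.

## 1. Introduction and results

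### 1.1. Recovering a latent partition

Suppose that the adjacency matrix of a graph is close to a matrix that is constant on the blocks of an unknown vertex partition. A natural way to look for the partition is to cluster the columns of a low-rank approximation. In a sparse graph, however, a few vertices of high degree can dominate the spectrum, and these have to be deleted first. If the graph also has almost complete parts, then the relevant degree counts edges in some blocks and non-edges in others, so it depends on the partition we are looking for. Moreover, the algorithm knows neither the right degree threshold, nor the class sizes, nor the distance between the classes.

The main result of Coja-Oghlan [4, Theorem 1.2] is that all these obstacles can be overcome at once. Its proof occupies Sections 3–7 of [4] and analyses four subroutines. In this paper we prove the same theorem by means of a simpler algorithm. The proof needs only standard linear algebra and uses no lemma of [4].

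### 1.2. The deterministic result

Let $G$ be a graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$, and write $e(v,S)$ for the number of neighbours of $v$ in $S$. Let $V_1,\dots,V_k$ be a partition of $V$, and let $(p_{ij})$ be a symmetric $k\times k$ matrix with entries in $[0,1]$. Put
$$n_{\min}=\min_i \#V_i,\qquad \sigma^*=\max_i\sum_{j=1}^k \#V_j\,p_{ij}(1-p_{ij}).$$
Define the $n\times n$ matrix $\mathcal E$ by $\mathcal E_{vw}=p_{ij}$ for $v\in V_i$, $w\in V_j$, and let $M=\mathcal E-A$. All vertices of $V_i$ have the same column in $\mathcal E$, which we call $\mathcal E^i$. For any matrix $N$ we write $N_v$ for its $v$-column, and $N_X$ for the result of setting its entries outside $X\times X$ to zero.

Let $\Phi_{vw}=1$ if $\mathcal E_{vw}>\frac12$, and $\Phi_{vw}=0$ otherwise. Let $\Gamma$ be the graph in which distinct vertices $v,w$ are adjacent if and only if $A_{vw}\ne\Phi_{vw}$. This is the graph $G_1\cup G_2$ of [4]. We denote its degrees by $d_\Gamma(v)$ and set $D(\Delta)=\{v\in V:d_\Gamma(v)\le\Delta\}$.

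The hypotheses of [4] involve a constant $c_0$ and a number $\lambda$.

**A1.** We have $\sigma^*\le\lambda\le\sigma^*\min\{\sigma^*,n_{\min}/\ln n\}$, and $\|M_{D(\Delta)}\|\le c_0k\sqrt{\lambda+\Delta}$ for every $\Delta>0$.

**A2.** If $i\neq j$, then $\|\mathcal E^i-\mathcal E^j\|\ge\rho$, where $\rho=c_0^4\sqrt{k^3\lambda/n_{\min}}$.

**A3.** For all $i,j$ and all $v\in V_j$,
$$\bigl|e(v,V_i)-p_{ij}\,\#(V_i\setminus\{v\})\bigr|\le 0.1\Bigl(\frac{\sigma^*}{k}+\#V_i\,p_{ij}(1-p_{ij})\Bigr)+\ln^2n.$$

**A4.** $n_{\min}\ge\ln^{30}n$.

A *core* is a subgraph $H$, which we identify with its vertex set, that has the following properties.

**H1.** $\#(V\setminus H)\le\lambda^{-4}n_{\min}$ and $\sum_{v\notin H}d_\Gamma(v)^2\le n_{\min}$.

**H2.** $\|\mathcal E_v-d(v)\|^2\le0.001\rho^2$ for every $v\in H$, where $d(v)\in\mathbb R^V$ takes the value $e(v,V_j)/\#V_j$ on $V_j$.

**H3.** $H\subset D(10\sigma^*)$.

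**H4.** No vertex of $H$ has more than $100$ $\Gamma$-neighbours outside $H$.

**Theorem 1.1 (Coja-Oghlan [4, Theorem 1.2]).** *Fix $c_0>10^6$. There is a deterministic polynomial-time algorithm* `Recover` *with the following property. Let $k\ge2$ and $n\ge e^{2k}$. Assume that $\sigma^*\ge c_0$, that* **A1**–**A4** *hold, and that $H$ satisfies* **H1**–**H4**. *Then* `Recover`$(G,k)$ *returns a partition $T_1,\dots,T_k$ of $V$ such that, for some permutation $\tau$,*
$$T_i\cap H=V_{\tau(i)}\cap H\qquad(i=1,\dots,k).$$

The bounds $10^6$ and $e^{2k}$ are explicit values for the numbers $C$ and $n_0$ of [4]. The algorithm is not given $(p_{ij})$, $\sigma^*$, $\lambda$, $\rho$, $n_{\min}$ or $H$, and the exponent of its running time does not depend on $k$. The constant $c_0$ is built into the algorithm, as it is in [4] (see step 3 of Algorithm 5.1 there). In Section 6 we show that this is unavoidable.

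The random graph theorem of [4] is deduced there by checking the above hypotheses. That part of [4] does not depend on the algorithm, and we do not revisit it.

### 1.3. Related work

The scheme of deleting high-degree vertices, clustering spectrally and then improving locally goes back to Alon and Kahale [1]. McSherry [11] treated general planted partitions with at least polylogarithmic degrees, and Vu [12] gave a simpler algorithm that works down to logarithmic degrees.

For sparse random graphs whose classes have comparable sizes, Chin, Rao and Vu [3] found a simple alternative to the algorithm of [4]; see also Dharmawan and Chin [5]. Yun and Proutiere [13], Lu and Zhou [10] and Zhou [14] analyse refinement procedures, while Zhou and Amini [15] choose the degree regularization from the data. All these results concern random models and use independence, so they do not yield Theorem 1.1.

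Kumar and Kannan [8] and Awasthi and Sheffet [2] give deterministic guarantees. Their conditions involve the norm of the entire noise matrix, whereas **A1** only gives a useful bound after an unknown set of vertices has been deleted. We know of no previous proof of Theorem 1.1 other than that of [4].

### 1.4. Techniques and outline

We keep the three stages of [1, 4] and simplify each of them.

*Trimming.* In [4] the degrees $d_\Gamma(v)$ are obtained by first computing $\Phi$, which takes a separate spectral procedure and a case analysis. We do not compute $\Phi$. A core vertex has many near-copies among the columns of $A$. In contrast, every near-copy of a vertex of high $\Gamma$-degree shares a $\Gamma$-neighbour with it, so there are few of them. Counting near-copies therefore suffices.

*Adaptivity.* In [4] one search selects the degree threshold by comparing a sequence of matrices, in the spirit of Lepski's method [9]. A second search selects a clustering radius by minimizing a sum of squares. We also halve the threshold repeatedly, but we stop as soon as we see $k$ well-populated balls that are far apart. Such balls certify their own correctness unless the threshold is too small, and they must appear before it becomes too small. The Frobenius norm estimate used here is McSherry's [11]. Greedy selection of balls occurs in [4, 11], and points with well-populated balls are familiar from density-based clustering [6].

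*Improvement.* Let $P$ be the projection onto the span of the indicator vectors of the current classes, as in [11]. The rule in [4] compares $PA_v$ with estimated centres $\xi_i$. Its analysis needs an additional weighted invariant, called tightness. We compare $PA_v$ with $P\xi_i$ instead, and this invariant is no longer needed. The final step, in which the operator norm forces the number of errors to contract, follows the idea of [4, Lemma 7.10] and [1].

Section 2 presents the algorithm and derives Theorem 1.1 from three propositions. These are proved in Sections 3–5. Section 6 concerns the constant $c_0$ and is not needed for the proof.

### 1.5. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|N\|_F^2\le\operatorname{rank}(N)\|N\|^2$, and that $\|N_X\|\le\|N_Y\|$ if $X\subset Y$.

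By a *rank $k$ approximation* of a symmetric matrix $N$ we mean a matrix $B$ of rank at most $k$ such that $\|N-B\|\le\|N-B'\|+1$ for all $B'$ of rank at most $k$. It is obtained in polynomial time by keeping the $k$ terms of the spectral decomposition whose eigenvalues are largest in absolute value. The additive $1$ allows for rounding.

From here to the end of Section 5 we assume the hypotheses of Theorem 1.1. Since $\lambda\ge\sigma^*\ge c_0$, condition **H1** gives
$$\#(V\setminus H)\le n_{\min}/1000.\tag{1.1}$$
We let $\delta=\min_{i\ne j}\|\mathcal E^i-\mathcal E^j\|$, so that $\delta\ge\rho$ by **A2**.

## 2. The algorithm `Recover`

The variable $t$ below is a guess for $\lambda$, and $m$ is a guess for $n_{\min}/2$. Ties are broken in any fixed way.

**Algorithm 2.1.** `Recover`$(G,k)$

*Input:* A graph $G$ and an integer $k$. *Output:* A partition of $V$.

1. For $t=n^2,\,n^2/2,\,n^2/4,\dots$, as long as $t\ge1$, perform steps 2 and 3. If no test succeeds, output an arbitrary partition and stop.
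2. Let $U$ be the set of all $v\in V$ such that $\|A_v-A_w\|_1\le21t$ for at least $\ln^7n$ vertices $w\in V$. Compute a rank $k$ approximation $B$ of $A_U$.
3. For $m=1,\dots,n$ perform the following *test*, with $r=\sqrt{\lceil c_0^3\rceil k^3t/m}$.
   - Call $v\in U$ *crowded* if $\|B_v-B_w\|\le2r$ for at least $m$ vertices $w\in U$.
   - Greedily choose an inclusion-maximal set $Z$ of crowded vertices whose columns in $B$ have pairwise distances greater than $100r$.
   - The test *succeeds* if $\#Z\ge k$. In that case let $\xi_1,\dots,\xi_k$ be the columns in $B$ of $k$ members of $Z$, leave both loops, and go to step 4.
4. Partition $U$ into $S_1,\dots,S_k$ by putting each $v$ into a class $S_i$ for which $\|B_v-\xi_i\|$ is least.
5. Repeat the following $\lceil\log_2n\rceil$ times. Let $P$ be the orthogonal projection of $\mathbb R^V$ onto the span of $\mathbf 1_{S_1},\dots,\mathbf 1_{S_k}$. Simultaneously move each $v\in U$ to a class $S_i$ for which $\|P(A_v-\xi_i)\|$ is least.
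6. Add $V\setminus U$ to $S_1$ and output the resulting partition.

There are $O(n\log n)$ tests and $O(\log n)$ rounds of step 5, so the running time is polynomial. The first proposition says that step 2 works whenever $t$ is not too small.

**Proposition 2.2.** *If $t\ge\lambda$, then $H\subset U$ and $\|M_U\|\le5c_0k\sqrt t$.*

Let $\eta_i$ be the vector $\mathcal E^i$ with its entries outside $U$ set to zero. Thus $\eta_i$ is the $v$-column of $\mathcal E_U$ for every $v\in U\cap V_i$. For a partition $S=(S_1,\dots,S_k)$ of $U$, let
$$\operatorname{err}(S)=\sum_{i=1}^k\#\bigl((H\cap V_i)\setminus S_i\bigr)$$
be the number of misplaced core vertices.

**Proposition 2.3.** *The algorithm reaches step 4, and it does so with $t\ge\lambda$. After a suitable renumbering of $V_1,\dots,V_k$, the centres and the partition $S$ of step 4 satisfy*
$$\max_i\|\xi_i-\eta_i\|\le\delta/30\qquad\text{and}\qquad\operatorname{err}(S)\le n_{\min}/1000.\tag{2.1}$$

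**Proposition 2.4.** *Suppose that $H\subset U$, and that $\xi_1,\dots,\xi_k$ and a partition $S$ of $U$ satisfy (2.1). Then one round of step 5 turns $S$ into a partition $S'$ with $\operatorname{err}(S')\le\frac12\operatorname{err}(S)$.*

**Proof of Theorem 1.1.** By Propositions 2.2 and 2.3, both $H\subset U$ and (2.1) hold when step 5 begins. By Proposition 2.4, each round preserves (2.1) and at least halves the number of misplaced core vertices. After $\lceil\log_2n\rceil$ rounds this number is less than one, and hence zero. Step 6 does not move any vertex of $H$. □

## 3. Removing the vertices of high degree

**Proof of Proposition 2.2.** By **A1**, it suffices to show that $H\subset U\subset D(24t)$. The columns $A_v$ and $\Phi_v$ differ at the $\Gamma$-neighbours of $v$, possibly at $v$ itself, and nowhere else. Hence
$$\|A_v-\Phi_v\|_1\le d_\Gamma(v)+1.\tag{3.1}$$

If $v,w\in H$ lie in the same class, then $\Phi_v=\Phi_w$. Thus (3.1) and **H3** give $\|A_v-A_w\|_1\le20\sigma^*+2\le21t$. By (1.1) and **A4**, every class has at least $\ln^7n$ core vertices. Therefore $H\subset U$.

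For the second inclusion, put $L=\ln^3n$. The number of $\Gamma$-neighbours of $u\in V_j$ in $V_i$ is $e(u,V_i)$ if $p_{ij}\le\frac12$, and $\#(V_i\setminus\{u\})-e(u,V_i)$ otherwise. Sum **A3** over $i$, using $\min\{p,1-p\}\le2p(1-p)$ and $k\le\frac12\ln n$. This yields
$$d_\Gamma(u)\le2.2\sigma^*+k\ln^2n\le3t+L/2\qquad\text{for all }u\in V.\tag{3.2}$$

Now suppose that $d_\Gamma(v)>24t$. Then (3.2) forces $21t<L/2$, and consequently all degrees of $\Gamma$ are at most $L$. Consider any $w$ with $\|A_v-A_w\|_1\le21t$. By (3.1) and **A4**,
$$\|\Phi_v-\Phi_w\|_1\le 21t+2(L+1)<n_{\min}.$$
As $\Phi_v$ and $\Phi_w$ are $0/1$ vectors that are constant on each class, they must be equal.

If $v$ and $w$ had no common $\Gamma$-neighbour, then every $\Gamma$-neighbour $u\ne w$ of $v$ would satisfy $A_{uv}\ne\Phi_{uv}=\Phi_{uw}=A_{uw}$. This would give $\|A_v-A_w\|_1>24t-1>21t$, a contradiction. So $w$ is the end of a walk of length two from $v$ in $\Gamma$. There are at most $L^2<\ln^7n$ such vertices $w$, whence $v\notin U$. □

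## 4. Computing an initial partition

Consider a test in step 3 with $t\ge\lambda$ and any $m$. Call a vertex $v\in U\cap V_i$ *good* if $\|B_v-\eta_i\|\le r$, and *bad* otherwise. Since $\mathcal E_U$ has rank at most $k$, Proposition 2.2 gives
$$\|B-\mathcal E_U\|\le\|B-A_U\|+\|M_U\|\le2\|M_U\|+1\le11c_0k\sqrt t.$$
The matrix $B-\mathcal E_U$ has rank at most $2k$, so $\|B-\mathcal E_U\|_F^2\le242c_0^2k^3t\le mr^2/4000$. Each bad column contributes more than $r^2$ to the left-hand side. Therefore
$$\text{at most }m/4000\text{ vertices are bad.}\tag{4.1}$$

We first show that a successful test can be trusted, however poor the guesses $t\ge\lambda$ and $m$ may be.

**Lemma 4.1.** *If a test with $t\ge\lambda$ succeeds, then (2.1) holds after renumbering the classes.*

**Proof.** Each $\xi_i$ is the column of a crowded vertex. By (4.1), at least $m/2$ good vertices have their columns within $2r$ of $\xi_i$. In particular, $\xi_i$ is within $3r$ of some $\eta_j$. As the $\xi_i$ are more than $100r$ apart, no $\eta_j$ serves two of them. Thus we can renumber the classes so that
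$$\|\xi_i-\eta_i\|\le3r,\qquad\|\xi_i-\eta_j\|>97r\qquad(i\ne j).\tag{4.2}$$
It follows that $\|\mathcal E^i-\mathcal E^j\|\ge\|\eta_i-\eta_j\|>94r$ for all $i\neq j$. Hence $3r\le\delta/30$, which is the first part of (2.1).

By (4.2), the column of a good vertex of $V_i$ is within $4r$ of $\xi_i$, and more than $96r$ away from every other centre. This has two consequences. First, step 4 places all good vertices correctly. Second, the good vertices whose columns are within $2r$ of $\xi_i$ all belong to $V_i$, so $\#V_i\ge m/2$ for every $i$. As $H\subset U$, (4.1) now gives $\operatorname{err}(S)\le m/4000\le n_{\min}/2000$. □

**Lemma 4.2.** *If $\lambda\le t<2\lambda$ and $m=\lceil n_{\min}/2\rceil$, then the test succeeds.*

**Proof.** Here $r^2\le8c_0^3k^3\lambda/n_{\min}=8\rho^2/c_0^5$. By (1.1), the set $U\supset H$ contains at least half of every class. Since $\mathcal E^i-\mathcal E^j$ is constant on each class, **A2** implies
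$$\|\eta_i-\eta_j\|\ge\rho/2>202r\qquad(i\ne j).\tag{4.3}$$
By (1.1) and (4.1), each class contains at least $m$ good vertices. Their columns are within $2r$ of one another, so these vertices are crowded. By the maximality of $Z$, each of these columns is within $100r$ of some $B_z$ with $z\in Z$. Hence every $\eta_i$ is within $101r$ of such a $B_z$. By (4.3), different indices $i$ require different vertices $z$, so $\#Z\ge k$. □

**Proof of Proposition 2.3.** Since $1\le\lambda\le(\sigma^*)^2\le n^2$, one of the values of $t$ in step 1 lies in $[\lambda,2\lambda)$. By Lemma 4.2, the search stops at this value or at a larger one. Lemma 4.1 therefore applies. □

## 5. Local improvement

**Proof of Proposition 2.4.** By (1.1) and (2.1), all but at most $n_{\min}/500$ vertices of $V$ lie in $\bigcup_j(S_j\cap V_j)$. In particular, $\#S_j\ge\frac12\#V_j$ for all $j$.

*The projection keeps the classes apart.* Let $a\ne b$ and $x=\mathcal E^a-\mathcal E^b$. This vector takes a constant value $x_j$ on $V_j$, and $|x_j|\le\|x\|/\sqrt{n_{\min}}$. The vector $x'=\sum_jx_j\mathbf 1_{S_j}$ lies in the range of $P$. It differs from $x$ in at most $n_{\min}/500$ coordinates, and in each of them by at most $2\|x\|/\sqrt{n_{\min}}$. Thus $\|x-Px\|\le\|x-x'\|\le0.1\|x\|$, and so
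$$\|P(\mathcal E^a-\mathcal E^b)\|\ge0.9\delta.\tag{5.1}$$

*A misplaced vertex has large projected noise.* Vectors in the range of $P$ vanish outside $U$. Hence $P\mathcal E^i=P\eta_i$, and (2.1) gives $\|P(\xi_i-\mathcal E^i)\|\le\delta/30$. Suppose that $v\in H\cap V_a$ is put into $S'_b$ with $b\neq a$. Since $M_v=\mathcal E^a-A_v$, (5.1) and the rule in step 5 give
$$
\begin{aligned}
0.9\delta&\le\|PM_v\|+\|P(A_v-\xi_b)\|+\delta/30\\
&\le\|PM_v\|+\|P(A_v-\xi_a)\|+\delta/30\;\le\;2\|PM_v\|+\delta/15.
\end{aligned}
$$
Therefore $\|PM_v\|\ge0.4\delta\ge0.4\rho$.

*Most of this noise comes from errors in the core.* Write $\mathbf 1_{S_j}=\mathbf 1_{V_j}+g_j+h_j$, where $g_j$ is supported on $V\setminus H$ and $h_j$ on $H$. Both vectors have entries in $\{0,\pm1\}$, and $\sum_j\|h_j\|^2=2\operatorname{err}(S)$. For $v$ as above,
$$0.16\rho^2\le\|PM_v\|^2=\sum_j\frac{\langle M_v,\mathbf 1_{S_j}\rangle^2}{\#S_j}\le6\sum_j\frac{\langle M_v,\mathbf 1_{V_j}\rangle^2+\langle M_v,g_j\rangle^2+\langle M_v,h_j\rangle^2}{\#V_j}.\tag{5.2}$$
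As $\langle M_v,\mathbf 1_{V_j}\rangle=\#V_j\,p_{aj}-e(v,V_j)$, condition **H2** says precisely that
$$\sum_j\frac{\langle M_v,\mathbf 1_{V_j}\rangle^2}{\#V_j}=\|\mathcal E_v-d(v)\|^2\le0.001\rho^2.$$
Furthermore, $|\mathcal E_{vw}-\Phi_{vw}|\le2\mathcal E_{vw}(1-\mathcal E_{vw})\le2\sigma^*/n_{\min}$ for all $w$. So **H4** and **H1** give
$$|\langle M_v,g_j\rangle|\le\sum_{w\notin H}\bigl(|A_{vw}-\Phi_{vw}|+|\Phi_{vw}-\mathcal E_{vw}|\bigr)\le100+2\sigma^*\lambda^{-4}\le101.$$
Hence the terms involving $\mathbf 1_{V_j}$ and $g_j$ contribute at most $0.006\rho^2+6\cdot101^2k/n_{\min}\le0.01\rho^2$ to the right-hand side of (5.2). It follows that
$$\sum_j\langle M_v,h_j\rangle^2\ge\frac{\rho^2n_{\min}}{40}=\frac{c_0^8k^3\lambda}{40}.\tag{5.3}$$

*Counting the new errors.* For $v\in H$, the number $\langle M_v,h_j\rangle$ is the $v$-entry of $M_Hh_j$. By **H3** and **A1** we have $\|M_H\|^2\le11c_0^2k^2\lambda$. Summing (5.3) over the core vertices misplaced by $S'$, we obtain
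$$\frac{c_0^8k^3\lambda}{40}\operatorname{err}(S')\le\sum_j\|M_Hh_j\|^2\le22c_0^2k^2\lambda\operatorname{err}(S).$$
Thus $\operatorname{err}(S')\le880c_0^{-6}\operatorname{err}(S)\le\frac12\operatorname{err}(S)$. □

This completes the proof of Theorem 1.1.

## 6. The role of the constant $c_0$

The statement of [4, Theorem 1.2] introduces the algorithm before $c_0$, although the algorithm given there uses $c_0$. The following example shows that no single algorithm works for all large $c_0$. So the quantifiers have to be read as in Theorem 1.1.

**Proposition 6.1.** *Let $c\ge10$ be an even integer and let $k=2$. There are arbitrarily large graphs that satisfy the hypotheses $\sigma^*\ge c_0$,* **A1**–**A4** *and* **H1**–**H4** *in two ways, once with $c_0=c^5$ and once with $c_0=c$, such that no partition is correct on both cores.*

**Proof.** We use the following consequence of Friedman's theorem [7]. For each even $q\ge4$ and all large $\nu$, there is a $q$-regular graph on $\nu$ vertices whose adjacency matrix is within $2\sqrt q$, in operator norm, of the matrix with all entries $q/\nu$.

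Put $q=c^{50}$, $a=c^5q$ and $b=q^2$, and let $z\to\infty$. Take disjoint sets $X,Y,W$ of sizes $z^2,z^2,z$. Place graphs of the above kind on them, of degrees $q,q,a$ respectively. Then join each vertex of $W$ to $b$ vertices of $X$, using no vertex of $X$ twice. The adjacency matrix of these stars has norm $\sqrt b=q$.

In both structures below all $p_{ij}$ tend to zero, so $\Gamma=G$. All degrees and all numbers $p_{ij}\#V_i$ are bounded, so **A3** holds. Condition **A4** is clear.

*First structure.* Take $c_0=c^5$, $V_1=X\cup W$, $V_2=Y$ and $H=X\cup Y$. Let $p_{11}=p_{22}=q/z^2$, $p_{12}=0$ and $\lambda=2q$. Then $\sigma^*=q+o(1)$ and
$$\rho^2=16c^{40}q/z^2\le 2q^2/z^2\le\|\mathcal E^1-\mathcal E^2\|^2.$$
If $\Delta<a+b$, then $D(\Delta)\subset H$, and $\|M_H\|\le2\sqrt q$. Otherwise we use $\|M\|\le2\sqrt q+a+q+o(1)\le2c^5\sqrt b$. This proves **A1**. The left-hand side of **H2** is at most $2/z^2$, and **H1**, **H3**, **H4** are immediate.

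*Second structure.* Take $c_0=c$, $V_1=X\cup Y$, $V_2=W$ and $H=V$. Let $p_{11}=0$, $p_{12}=b/(2z^2)$, $p_{22}=a/z$ and $\lambda=2b$. Then $\sigma^*=a+b+o(1)$ and
$$\rho^2=16c^8b/z\le(1-o(1))a^2/z\le\|\mathcal E^1-\mathcal E^2\|^2.$$
Condition **A1** holds because $\|M\|\le2q+2\sqrt a+o(1)\le2c\sqrt\lambda$. The left-hand side of **H2** is at most $2/z$, and again **H1**, **H3**, **H4** are immediate.

A partition that is correct on the first core separates $X$ from $Y$, while one that is correct on the second core puts them in the same class. □

## References

[1] Alon, N. and Kahale, N. (1997) A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.* **26** 1733–1748.

[2] Awasthi, P. and Sheffet, O. (2012) Improved spectral-norm bounds for clustering. In *Proc. APPROX-RANDOM 2012*. arXiv:1206.3204.

[3] Chin, P., Rao, A. and Vu, V. (2015) Stochastic block model and community detection in the sparse graphs: A spectral algorithm with optimal rate of recovery. In *Proc. 28th COLT*. arXiv:1501.05021.

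[4] Coja-Oghlan, A. (2010) Graph partitioning via adaptive spectral techniques. *Combin. Probab. Comput.* **19** 227–284.

[5] Dharmawan, S. H. and Chin, P. (2026) Simplify to amplify: Achieving information-theoretic bounds with fewer steps in spectral community detection. arXiv:2602.17104.

[6] Ester, M., Kriegel, H.-P., Sander, J. and Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. In *Proc. 2nd KDD*, pp. 226–231.

[7] Friedman, J. (2008) A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* **195**, no. 910.

[8] Kumar, A. and Kannan, R. (2010) Clustering with spectral norm and the $k$-means algorithm. In *Proc. 51st FOCS*, pp. 299–308.

[9] Lepski, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[10] Lu, Y. and Zhou, H. H. (2016) Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

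[11] McSherry, F. (2001) Spectral partitioning of random graphs. In *Proc. 42nd FOCS*, pp. 529–537.

[12] Vu, V. (2018) A simple SVD algorithm for finding hidden partitions. *Combin. Probab. Comput.* **27** 124–140.

[13] Yun, S.-Y. and Proutiere, A. (2014) Accurate community detection in the stochastic block model via spectral algorithms. arXiv:1412.7335.

[14] Zhou, Z. (2026) Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

[15] Zhou, Z. and Amini, A. A. (2019) Analysis of spectral clustering algorithms for community detection: The general bipartite setting. *J. Mach. Learn. Res.* **20**. arXiv:1803.04547.
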